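# Bilinear Separation of Two Random Sets in Polynomial Time at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating two point sets in $R^n$ by two planes is NP-complete, yet Bennett and Mangasarian solved every one of their randomly generated instances. In those instances $m$ uniform points of the unit sphere are labeled by two random planes through the origin, according to either a wedge or an exclusive-or. We prove that this model has no hard range of sample sizes. One polynomial-time algorithm finds an exact separation by two planes, with probability tending to one as $n\to\infty$, uniformly in $m$. The algorithm, which differs from theirs, assigns points to sides of the planes and then solves two linear programs. The proof requires the labeling normals to be asymptotically orthogonal, as independent random normals are.

## 1 Introduction

Two finite sets $\mathcal A,\mathcal B\subset R^n$ are bilinearly separable if two planes place them in different regions, in one of two topologies. In the *wedge* topology, $\mathcal A$ lies on the positive side of both planes and each point of $\mathcal B$ lies on the negative side of at least one. In the *exclusive-or* topology, the two signs agree on $\mathcal A$ and differ on $\mathcal B$. Recognizing such sets is NP-complete [6, 17]. Bennett and Mangasarian [5] expressed the problem as a bilinear program and attacked it by successive linear programs. They reported no failure on 140 random instances, with between 5 and 100 points per dimension.

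Their instances are generated as follows. Unit normals $u^1,u^2$ are chosen, and $x_1,\dots,x_m$ are drawn independently and uniformly from the unit sphere. The point $x_i$ receives the label $y_i=1$, and belongs to $\mathcal A$, if

$$u^1\cdot x_i>0\ \text{ and }\ u^2\cdot x_i>0\quad\text{(wedge)},\qquad (u^1\cdot x_i)(u^2\cdot x_i)>0\quad\text{(exclusive-or)}.$$

Otherwise $y_i=-1$ and $x_i\in\mathcal B$.

Many planted problems are easy when they have few constraints or very many, and appear to be hard in between [25]. Here a single plane suffices when $m/n$ is small [10], and the labeling planes can be estimated accurately when $m/n$ is large. In between, the data are too numerous to be fitted naively and too few to determine the planes. We show that this range is also easy.

**Theorem 1.1 (No hard sample size)** *There is a randomized algorithm, running in time polynomial in $m$ and $n$, with the following property. Let the data be generated as above, in either topology, from normals with $u^1\cdot u^2\to0$ as $n\to\infty$. Then with probability tending to one, uniformly in $m\ge1$, the algorithm returns two planes through the origin that strictly separate $\mathcal A$ from $\mathcal B$ in that topology.*

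In particular the theorem applies to independent uniform normals, which is the model of [5]. It then produces a global solution of the corresponding bilinear program of [5]. The theorem is asymptotic, and it makes no claim about the algorithms of [5] themselves.

Earlier polynomial-time results for such data concern prediction. Baum [3], Klivans, Long and Tang [16] and Vempala [24] learn intersections of halfspaces under symmetric, log-concave or Gaussian distributions. Diakonikolas, Kane and Ma [11] treat functions of a fixed number of halfspaces under log-concave distributions. For arbitrary distributions, subexponential time was first achieved in [1]. These results make the error small once the sample is large, and do not fit a sample of arbitrary size exactly by two planes. In the proportional regime, the learning curves of small threshold networks have been computed in statistical physics [2, 15], and the threshold $m/n=\pi^2/4$ for weak recovery of the exclusive-or appears in [23]. An optimal estimator does not by itself separate the data, and below that threshold the efficient estimators of [23] carry no information.

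We use several known methods: Gaussian conditioning [4, 8], the optimality of Bayesian message passing [9], its spectral initialization [18, 19], and incremental message passing [13, 20, 21]. We use the last to imitate sampling from a posterior distribution, an idea related to [12]. The new ingredients are a monotonicity inequality for the exclusive-or, and two constructions for the wedge whose ranges together cover every ratio $m/n$.

Section 2 reduces separation to choosing signs, and Section 3 develops the message-passing tools. Sections 4 and 5 treat the two topologies when $m/n$ is bounded. Section 6 treats $m/n\to\infty$ and proves Theorem 1.1. The Appendix contains the inequalities, none of which requires numerical integration.

Our notation is as follows. Multiplying each point by an independent $\chi_n$ radius changes no sign. We therefore take the points to be the rows $X_i$ of a standard Gaussian matrix $X\in R^{m\times n}$. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The normal density and distribution function are $\phi$ and $\Phi$. The norm of a random variable is its $L^2$ norm. "W.h.p." means with probability tending to one.

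## 2 Assignments and Linear Programs

A sign vector $\sigma\in\{-1,0,1\}^m$ is *feasible* if the system

$$\sigma_iX_iw\ge1\quad\text{for all } i \text{ with }\sigma_i\ne0\tag{1}$$

has a solution $w$. Our algorithm computes two scores $(a,b)$ for each point and converts them into signs.

**Definition 2.1 (Assignment)** *For the wedge, $(\sigma^1,\sigma^2)$ is $(1,1)$ if $y=1$, is $(-1,0)$ if $y=-1$ and $a<b$, and is $(0,-1)$ otherwise. For the exclusive-or, $\sigma^1=\operatorname{sign}(a+yb)$ and $\sigma^2=y\sigma^1$, where $\operatorname{sign}0=1$.*

If both sign vectors are feasible, the two linear programs (1) give the required separation. This is almost surely the case when $m\le n$, so assume $m\ge n$.

Suppose the signs of $(t_1,t_2)$ produce the label $y$, and put $\Delta=|a-t_1|+|b-t_2|$. In both topologies, $\sigma^jt_j<0$ implies $|t_1|+|t_2|\le\Delta$. Hence for $\tau>0$ and $\sigma^j\neq0$,

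$$(\tau-\sigma^jt_j)_+\le(\tau-|t_j|)_++2\Delta\,1[\,|t_1|+|t_2|\le\Delta\,].\tag{2}$$

By the Garnaev–Gluskin theorem [14], w.h.p. every $\lambda$ with $X^T\lambda=0$ satisfies

$$\|\lambda\|_1\ge\kappa\sqrt m\,\|\lambda\|_2,\qquad \kappa=c_0\big((m/n)\log(em/n)\big)^{-1/2},\tag{3}$$

where $c_0>0$ is an absolute constant. For $L\in R^m$ define

$$H_\tau(\sigma,L)^2=\frac1m\sum_{\sigma_i\ne0}(\tau-\sigma_iL_i)_+^2 .$$

**Proposition 2.1 (Approximate solutions suffice)** *Assume (3). If $H_\tau(\sigma,Xw)<\kappa\tau$ for some $w$ and $\tau>0$, then $\sigma$ is feasible.*

**Proof.** Otherwise Gordan's theorem gives a unit vector $\lambda$ with $X^T\lambda=0$, $\sigma_i\lambda_i\ge0$, and $\lambda_i=0$ wherever $\sigma_i=0$. For every $L$, such a vector satisfies

$$\lambda\cdot L\ge\tau\|\lambda\|_1-\sqrt m\,H_\tau(\sigma,L)\ge\sqrt m\,(\kappa\tau-H_\tau(\sigma,L)).\tag{4}$$

For $L=Xw$ the left side is zero, a contradiction. □

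**Remark 2.1** A standard normal $t$ has $\|(\tau-|t|)_+\|\le\tau^{3/2}$. When $m/n$ is bounded we may fix $\tau$ with $\tau^{3/2}<\kappa\tau/2$. By (2), it then suffices that the scores and $(Xw^1,Xw^2)$, for some $w^1,w^2$, be close enough in mean square to a standard Gaussian pair whose signs produce the labels.

## 3 Message Passing

In Sections 3–5 we assume $m/n\to\alpha\in[1,\infty)$. Let $u^s,u^d$ be the orthogonal unit vectors along $u^1+u^2$ and $u^1-u^2$. The empirical law of $(y_i,X_iu^s,X_iu^d)$ converges to the law of $(y,s,d)$. Here $Z=(s,d)$ is standard Gaussian, and $y$ is determined by the signs of

$$z_1=(s+d)/\sqrt2,\qquad z_2=(s-d)/\sqrt2.$$

We also write $\mathcal A,\mathcal B$ for the events $y=1$ and $y=-1$. Convergence of empirical laws means convergence in probability in the quadratic Wasserstein distance. It is preserved by continuous functions of at most linear growth, which we call *admissible*.

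An *ideal run* is a device for the analysis. In a fixed number of steps it builds orthonormal vectors $u^s,u^d,e_1,e_2,\dots$. The *record* of point $i$ is $(y_i,X_iu^s,X_iu^d,X_ie_1,\dots)$. Each $e_j$ is the normalized component, orthogonal to the earlier vectors, of one of the following:

- an independent Gaussian vector (a *free* step);
- $X^Tg$, where $g\in R^m$ is an admissible function of the current records.

We use the same letter for a vector in $R^m$ and for its limiting random variable.

**Lemma 3.1 (Law of an ideal run)** *The records converge to $(y,s,d,\xi_1+f_1/\sqrt\alpha,\xi_2+f_2/\sqrt\alpha,\dots)$. Each $\xi_j$ is standard normal and independent of everything earlier. For a free step $f_j=0$. Otherwise $f_j$ is the normalized component of $g$ orthogonal in $L^2$ to the earlier $f$'s, the step being omitted if that component vanishes. Conditionally on the run,*

$$X=XP_{\mathcal E}+P_{\mathcal F}^\perp\tilde XP_{\mathcal E}^\perp,\tag{5}$$

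*where $\mathcal E$ is spanned by the orthonormal vectors, $\mathcal F$ by the vectors $g$ used, and $\tilde X$ is an independent standard Gaussian matrix.*

**Proof.** The run reveals only $XP_{\mathcal E}$ and $P_{\mathcal F}X$, and $X^T\mathcal F\subset\mathcal E$. This gives (5) by induction. In a step that is not free, put $g_\perp=P_{\mathcal F}^\perp g$. Then $P_{\mathcal E}^\perp X^Tg=P_{\mathcal E}^\perp\tilde X^Tg_\perp$ has norm $(1+o(1))\sqrt n\|g_\perp\|$. So $Xe_j$ is the sum of $(1+o(1))\sqrt n\,g_\perp/\|g_\perp\|$ and a new Gaussian vector projected off a subspace of bounded dimension. The first term converges to $f_j/\sqrt\alpha$, and the projection is negligible. In a free step only the second term occurs. □

For $w=\beta_su^s+\beta_du^d+\sum c_je_j$, the limit of $Xw$ is the sum of two parts:

- the Gaussian *field* $\beta_ss+\beta_dd+\sum c_j\xi_j$, whose norm is $\|w\|$;
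- the *reaction* $\sum c_jf_j/\sqrt\alpha$.

The actual algorithm does not know $u^s,u^d$. It keeps approximations of certain vectors $w$ and of their fields. It can draw free vectors, form linear combinations, and take the following step.

**Algorithm 3.1 (Message-passing step)** *Let $w^1,\dots,w^k$ have fields $\omega^1,\dots,\omega^k$, and let $g=g(y,\omega)$ be admissible. Let $\beta_ss+\beta_dd+\sum b_l\omega^l$ be the $L^2$ projection of $g$ on the span of $s,d,\omega^1,\dots,\omega^k$. Return*

$$w=\tfrac1nX^Tg-\alpha\sum b_lw^l,\qquad\text{with field } Xw-g .$$

By Lemma 3.1, the coefficient of $e_j$ in $X^Tg/n$ tends to $\alpha E[g\xi_j]+\sqrt\alpha E[gf_j]$. The projection above is also the projection of $g$ on all the Gaussian variables of the run. Thus $w$ has reaction $g$ and field $\alpha(\beta_ss+\beta_dd)+\nu(g)$, where

$$\nu(g)=\sqrt\alpha\sum_jE[gf_j]\xi_j,\qquad E[\nu(g)\nu(\tilde g)]=\alpha E[g\tilde g].\tag{6}$$

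**Remark 3.1 (Stability)** Measure errors of vectors in Euclidean norm and errors of fields in root mean square. W.h.p. $\|X\|=O(\sqrt n)$, and the fields are uniformly square integrable. Hence small errors in the inputs, constants or functions of a step cause small errors in its output. The tolerance depends only on those constants and functions and on bounds for the variances of the fields.

### Spectral start

Let $t=d$, or for the exclusive-or also $t=s$. Put $G=E[t^2\mid y]-1$ and $\Lambda=\alpha EG^2$. For the exclusive-or, $G=\pm2y/\pi$ and $\Lambda=4\alpha/\pi^2$. For the wedge, $G$ takes the values $-2/\pi$ and $2/(3\pi)$, and $\Lambda=4\alpha/(3\pi^2)$.

**Lemma 3.2 (Spectral start)** *Suppose $\Lambda>1$. There is $r_0>0$ such that, for every $T$, an ideal run contains a vector $w_T$ with field $\omega_T=t+\nu_T$ and reaction $G\omega_{T-1}/\Lambda$, where*

$$E\nu_T^2=1/r_0,\qquad\|\omega_T-\omega_{T-1}\|=O(\Lambda^{-T/2}).$$

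*From the data one can compute a list, of length independent of $n$, which w.h.p. contains an approximation of $w_T$ and its field with error $O(\Lambda^{-T/2})$.*

**Proof.** Start from $u^t$ plus a multiple of a free vector, and apply Algorithm 3.1 with $g=G\omega_l/\Lambda$. Since $EG=E[Gsd]=0$, the projection of $g$ is $t/\alpha$. So $w_{l+1}=X^Tg/n$, and (6) gives

$$E\nu_{l+1}^2=\alpha\Lambda^{-2}E[G^2t^2]+\Lambda^{-1}E\nu_l^2,\qquad\|\nu_{l+1}-\nu_l\|^2=\Lambda^{-1}\|\nu_l-\nu_{l-1}\|^2 .$$

Start the first recursion at its fixed point, which defines $1/r_0$.

Up to errors $O(\Lambda^{-T/2})$ we have $Xw_T=(1+G/\Lambda)\omega_{T-1}$. This recovers the field from the vector. It also shows that $Qw_T=w_T$ up to such errors, where

$$Q=\tfrac1nX^T\operatorname{diag}(J)X,\qquad J=G/(\Lambda+G)<1.$$

On the orthogonal complement of $u^s,u^d$, the matrix $X$ is independent of the two-valued weights $J$. The formula for the edge of the spectrum of such matrices [18] bounds the largest eigenvalue there by

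$$\lambda+\alpha E[\lambda J/(\lambda-J)]+o(1)\qquad\text{for each }\lambda>\max J .$$

At $\lambda=1$ this function equals $1$ and has derivative $1-1/\Lambda>0$. By interlacing, all but two eigenvalues of $Q$ are therefore below a constant smaller than $1$. Hence $w_T$ is within $O(\Lambda^{-T/2})$ of the span of the top two eigenvectors. List a net of a ball in that span. □

### Bayesian iteration

For $R=\operatorname{diag}(r_s,r_d)\succeq0$, let $Y=RZ+\nu$, where $\nu\sim N(0,R)$ is independent of $Z$. Put $V=(I+R)^{-1}$ and $\omega=VY$. Then $Z-\omega\sim N(0,V)$ is independent of $Y$. Define

$$g_R=V^{-1}E[Z-\omega\mid y,Y]=\nabla_\omega\log P(y\mid\omega),\qquad\Psi(R)=E[g_Rg_R^T].$$

This function is admissible, because $P(y\mid\omega)\ge ce^{-C|\omega|^2}$ and a standard Gaussian conditioned on an event of probability $p$ has mean of norm at most $\sqrt{2\log(1/p)}$. For any function $\varphi(y,Y)$, the vector of coefficients of $Z$ in its projection is

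$$V^{-1}E[\varphi\,(Z-\omega)]=E[\varphi\,g_R].\tag{7}$$

The reflection $d\mapsto-d$ preserves $y$. The $s$-components of our fields and functions are even under it, and the $d$-components are odd. By (6) and induction the two kinds are uncorrelated, so all the $2\times2$ covariance matrices in this iteration are diagonal.

Start from the spectral fields multiplied by $r_0$. This gives $Y_0$ with $R_0=r_0I$ for the exclusive-or, and with $R_0=\operatorname{diag}(0,r_0)$ for the wedge. Repeatedly apply Algorithm 3.1 to the two components of $g_l=g_{R_l}(y,Y_l)$.

**Lemma 3.3 (Bayesian iteration)** *The resulting pair of vectors $W_{l+1}$ has reaction $g_l$ and field $Y_{l+1}$, with parameter $R_{l+1}=\alpha\Psi(R_l)$. The sequence $R_l$ is nondecreasing. For fixed $l$, as $T\to\infty$,*

$$\alpha E[(g_{l+1}-g_l)(g_{l+1}-g_l)^T]\to R_{l+2}-R_{l+1}.$$

**Proof.** The first assertion follows from (6) and (7). The covariance of consecutive noises depends continuously on that of the preceding pair, so we may pass to the limit $T\to\infty$.

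We claim that, in this limit, the reaction $\varphi$ belonging to $Y_l$ is a function of $y$ and of fields that are independent of $Z$ given $Y_l$. For $l=0$ this is Lemma 3.2. Given the claim, (7) applies to $\varphi$ and yields

$$\operatorname{Cov}(\nu(\varphi),\nu(g_l))=\alpha E[\varphi g_l^T]=R_l .$$

The noise in $Y_{l+1}$ is thus the noise in $Y_l$ plus an independent increment of covariance $R_{l+1}-R_l\succeq0$. Consequently $Y_l$ is independent of $Z$ given $Y_{l+1}$, which is the claim for $l+1$. The last assertion is (6) applied to the increments. □

The constants and functions used after the spectral start do not depend on $T$. By Remark 3.1 we may fix all later steps first and then take $T$ large. The algorithm tries every candidate in the spectral list.

### Two ways to finish

**Lemma 3.4 (Incremental message passing)** *Let $\omega$ be a pair of available fields, and let $B$ be an independent planar Brownian motion on a bounded interval. Let $M_t$ be a square-integrable predictable $2\times2$ matrix process for the filtration generated by $(y,\omega)$ and $B$, with $\alpha E[M_tM_t^T]\preceq I$. Then finitely many further steps give a pair of vectors $W$ such that the limit of $XW$ can be coupled, jointly with $(y,\omega)$, arbitrarily closely in $L^2$ to $\int(I+M_t)\,dB_t$.*

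**Proof.** Divide the interval into $k$ dyadic pieces of length $h$, with Brownian increments $\sqrt h\,\zeta_l$. Replace $M$ on piece $l$ by the conditional expectation $M_l$ of its average, given $y,\omega,\zeta_1,\dots,\zeta_{l-1}$. These projections converge to $M$ in $L^2$, and they preserve the matrix inequality by Jensen's inequality. After a slight shrinking we may take each $M_l$ bounded and continuous.

Realize $\zeta_1$ as the field of a free pair. Given a pair with field $\zeta_l$, apply Algorithm 3.1 to $g=M_l\zeta_l$. This $g$ is orthogonal to every function of the variables preceding $\zeta_l$. So the new field has no $Z$ component, is independent of the past, and has covariance $\alpha E[M_lM_l^T]$. Add free vectors to raise its covariance to $I$, and call the result $\zeta_{l+1}$. Let $W$ be $\sqrt h$ times the sum of all these pairs. Then $XW$ converges to

$$\sqrt h\sum_{l\le k}(I+M_l)\zeta_l+\sqrt h\,\zeta_{k+1}.\qquad\square$$

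The next lemma proves feasibility without constructing a solution. In it, $\sigma$ and $\delta$ are almost everywhere continuous functions of at most linear growth.

**Lemma 3.5 (Feasibility certificate)** *Let $w$ be a fixed combination of the vectors of an ideal run, and let the sign $\sigma$ be a function of the record. Let $N_0$ be a new standard normal variable, and let $b\ge0$. Let $\delta$ be a function of the record and $N_0$, with*

$$E[\delta f_j]=0\ \text{ for all } j,\qquad\alpha E\delta^2\le b^2.$$

*Put $L=Xw+bN_0+\delta$, and suppose that*

$$\|1_{\sigma\ne0}(\tau-\sigma L)_+\|+\sup_{P(S)\le\eta}\|1_S(\tau+|L|)\|<\kappa\tau .$$

*Then w.h.p. every sign vector that differs from $\sigma$ in at most $\eta m$ places is feasible.*

**Proof.** Condition on the run. Consider the compact set of unit vectors $\lambda$ that satisfy (3), satisfy $\lambda\cdot Xw=0$, and have signs compatible with one of these sign vectors. It suffices to show that $X^T\lambda\neq0$ on this set. Put $\mu=P_{\mathcal F}^\perp\lambda$. By (4), for some $c>0$ and uniformly on the set,

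$$c\sqrt m\le\lambda\cdot L\le b\,(N_0\cdot\mu+\sqrt n\|\mu\|)+o(\sqrt m).$$

Here we used $\|P_{\mathcal F}\delta\|=o(\sqrt m)$ and $\|P_{\mathcal F}N_0\|=o(\sqrt m)$. If $b=0$ the set is empty.

Otherwise apply Gordon's comparison inequality [22]. It says that $\min_\mu(\|P_{\mathcal E}^\perp\tilde X^T\mu\|+\gamma\|\mu\|)$ stochastically dominates $\min_\mu(\|h\|\|\mu\|+N_0\cdot\mu)$, where $\gamma$ and $h$ are independent standard Gaussians in $R$ and $\mathcal E^\perp$. The second minimum is of order $\sqrt m$. Hence w.h.p. $P_{\mathcal E}^\perp\tilde X^T\mu\neq0$ throughout the set, and (5) gives $X^T\lambda\neq0$. □

## 4 The Exclusive-Or

Here symmetry gives $\Psi(rI)=\psi(r)I$. Proposition A.1 shows that $\psi(r)/r$ is nonincreasing, with limits $4/\pi^2$ at zero and $0$ at infinity.

**Proposition 4.1 (Exclusive-or at bounded ratio)** *For every $\alpha$, finitely many of the steps of Section 3 give an assignment that is feasible w.h.p.*

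**Proof.** If $\alpha\le\pi^2/4$, put $r_*=0$ and start from the zero vectors. Otherwise Lemma 3.3 gives $R_l=r_lI$, where $r_l$ increases to a finite $r_*>0$ with $\alpha\psi(r_*)=r_*$. In both cases

$$\alpha\psi'(r)\le\alpha\psi(r)/r\le1\qquad\text{for all } r>r_*.\tag{8}$$

Let $\omega_q$, $0\le q\le1$, be a planar Brownian motion, and let $y$ be the label of $\omega_1$. Then $(y,\omega_q)$ has the law of $(y,\omega)$ for $R=rI$, where $q=r/(1+r)$. Conditioning on $y$ is a Doob transform. With $g=\nabla\log P(y\mid\omega_q)$, it gives

$$d\omega=g\,dq+dB,\qquad dg=\nabla g\,dB,$$

where $B$ is a Brownian motion independent of $y$. The second equation follows from the backward heat equation for $P(y\mid\omega_q)$. The drift is locally Lipschitz for $q<1$. So the path after any time is determined by $y$, the position at that time, and the later increments of $B$.

Put $M=(1-q)\nabla g$ and $\hat Z_q=\omega_q+(1-q)g=E[\omega_1\mid y,\omega_q]$. Itô's formula and isometry give

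$$d\hat Z=(I+M)\,dB,\qquad E[MM^T]=\psi'(r)I .$$

By Lemma 3.3, the limit of $XW_l/(1+r_l)$ is arbitrarily close to $\hat Z_{q_l}$ for large $l$ and $T$. When $r_*=0$ we simply have $\hat Z_0=0$. By (8), Lemma 3.4 applies on $[q_l,1]$ to $M1_{q>q_*}$. Omitting $M$ on $[q_l,q_*]$ causes an error that vanishes as $l\to\infty$.

Adding the two pairs of vectors gives $W$ with $XW$ arbitrarily close to $\hat Z_1=\omega_1$. This is a standard Gaussian pair that produces the label $y$. Rotate it to the coordinates $(z_1,z_2)$, use the result as the scores, and apply Remark 2.1. □

The planes found need not be close to the labeling planes. The increments of $B$ supply a substitute for the information that the data lack.

## 5 The Wedge

For the wedge, only the difference of the scores matters. We prove feasibility of $\sigma^1$. The proof for $\sigma^2$ is symmetric.

For small $\alpha$ we split $\mathcal B$ along a direction in which $\mathcal A$ happens to be thin.

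**Proposition 5.1 (Wedge at small ratio)** *If $\alpha\le10$, finitely many steps give an assignment that is feasible w.h.p.*

**Proof.** Let $\rho=1-2/\sqrt{10}<0.3676$. Use the scalar form of the construction in Lemma 3.4, with $M_l=-(1-\rho)1_{\mathcal A}$. This is allowed because $\alpha EM_l^2=\alpha/10$. It gives $k$ vectors with independent fields $\zeta_l$, and the nonzero $f_j$ are multiples of the variables $1_{\mathcal A}\zeta_l$.

Let $\bar w$ be the sum of these vectors divided by $\sqrt k$. Its field $\xi$ is standard normal and independent of $Z$. Up to an error $O(k^{-1/2})$, $X\bar w$ converges to $\rho\xi$ on $\mathcal A$ and to $\xi$ on $\mathcal B$. Take the score difference $a-b$ to be $\xi$.

Put $S=z_1+z_2+N_0$, $\mu=P(S+\xi<\tau\mid\mathcal A)$ and $c=(1-\mu)/\rho$. In Lemma 3.5 take $w=\sqrt2u^s+c\bar w$, $b=1$ and

$$\delta=\begin{cases}(\tau-S-\xi)_++\mu\xi&\text{on }\mathcal A,\\-1_{\xi<0}\,(\tau+S+c\xi)_+&\text{on }\mathcal B.\end{cases}$$

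Then $\sigma^1L\ge\tau$ wherever $\sigma^1\neq0$, up to an $L^2$ error $O(k^{-1/2})$. Gaussian integration by parts gives $E[\delta1_{\mathcal A}\xi]=0$. Since $\delta$ depends on the $\zeta_l$ only through $\xi$, it is orthogonal to every $f_j$.

It remains to bound $E\delta^2$, and by continuity we may do so at $\tau=0$. The Gaussian orthant formula gives $P(\mathcal A,\,S+\xi<0)=1/24$, so $\mu=1/6$. Integration by parts gives

$$E[1_{\mathcal A}\delta^2]=E[1_{\mathcal A}(S+\xi)_-^2]-\frac{\mu^2}4=\frac16-\frac{\sqrt3-1}{2\pi}-\frac1{144}<0.0433 .$$

Similarly $E[1_{\mathcal A}S_+]=\phi(0)(\sqrt3/6+3/4)$, and

$$E[1_{\mathcal A}S_+^3]=6E[1_{\mathcal A}S_+]+2\phi(0)\Big(\frac34+\frac1{2\pi}\Big)=\phi(0)\Big(\sqrt3+6+\frac1\pi\Big).$$

Also $ES_+^3=6\sqrt3\,\phi(0)$. Bounding the density of $\xi$ by $\phi(0)$, we obtain

$$E[1_{\mathcal B}\delta^2]\le\frac{\phi(0)}{3c}E[1_{\mathcal B}S_+^3]=\frac{\rho}{5\pi}\Big(5\sqrt3-6-\frac1\pi\Big)<0.0549 .$$

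The total is below $0.0982<1/\alpha$. Choose $\tau$ small, then $k$ large and $\eta$ small, and apply Lemma 3.5. □

For larger $\alpha$ we split $\mathcal B$ along an estimate of $u^d$.

**Proposition 5.2 (Wedge at large ratio)** *If $\alpha>10$, the assignment whose score difference is the $d$-component of $Y_{l+1}$ is feasible w.h.p., for suitable fixed $l$ and $T$.*

**Proof.** Here $\Lambda>1$. Let $v<1$ be the limit of $1/(1+r_d)$ along the Bayesian iteration.

If $v=0$, the scores $(s\pm\omega_d)/\sqrt2$ are arbitrarily close to $(z_1,z_2)$. Remark 2.1 then applies with $w^j=u^j$.

Suppose $v>0$. The score difference is a positive multiple of $\sqrt r\,d+\xi$, where $r$ is the $d$-entry of $R_{l+1}$. The noise is $\xi=\sum c_j\xi_j$, with $c_j=E[g_{l,d}f_j]/\|g_{l,d}\|$. Let $\theta$ have one coordinate for each step that is not free, and let it range over the half ball

$$\mathcal K=\{\|\theta\|\le1,\ c\cdot\theta\ge0\}.$$

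With $a=0.9v^{-2/3}$, put

$$N=\sum\theta_j\xi_j+\sqrt{1-\|\theta\|^2}\,N_0,\qquad\delta_\theta=\sigma^1\big(\tau-\sigma^1(az_1+N)\big)_+ .$$

The correlation of $N$ and $\xi$ is $c\cdot\theta\ge0$. Propositions A.2 and A.3 therefore give $\alpha E\delta_\theta^2<1$ throughout $\mathcal K$, for small $\tau$ and large $l$. So the continuous map $\Theta_j(\theta)=\sqrt\alpha E[\delta_\theta f_j]$ has norm below $1$.

We claim that

$$E[\delta_\theta\,g_{l+1,d}]\ge0\qquad\text{when } c\cdot\theta=0.\tag{9}$$

The function $P(\mathcal A\mid\omega)$ is even and log-concave in $\omega_d$. So $g_{l+1,d}$ is odd in $\omega_d$. It has the sign of $\omega_d$ on $\mathcal B$ and the opposite sign on $\mathcal A$.

On $\mathcal B$, $\delta_\theta$ is nonpositive and vanishes unless $\omega_d<0$, so the product in (9) is nonnegative. On $\mathcal A=\{s>|d|\}$, condition on $s,\omega_s,N,|d|,|\omega_d|$. The pair $(d,\omega_d)$ is independent of the first three of these. Its two signs are therefore symmetric and positively correlated. Since $\delta_\theta$ is nonincreasing in $d$, the conditional expectation of the product is nonnegative. This proves (9).

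By Lemma 3.3, $\|g_{l+1,d}-g_{l,d}\|$ is arbitrarily small for large $l$ and $T$, while $\alpha\|g_{l,d}\|^2\ge r_0$. Hence, for any prescribed $\epsilon>0$, we can ensure $c\cdot\Theta\ge-\epsilon$ on the face $c\cdot\theta=0$.

Apply Brouwer's theorem to $\Theta$ followed by projection on the halfspace $c\cdot\theta\ge0$. The fixed point satisfies $\|\theta-\Theta\|\le\epsilon$ and $\|\theta\|\le\|\Theta\|$. In Lemma 3.5 take

$$w=\frac a{\sqrt2}(u^s+u^d)+\sum\theta_je_j,\qquad b^2=1-\|\theta\|^2,\qquad\delta=\delta_\theta-\sum\Theta_jf_j/\sqrt\alpha .$$

Then $\delta$ is orthogonal to every $f_j$, and $\alpha E\delta^2\le1-\|\Theta\|^2\le b^2$. Moreover $L$ is within $\epsilon$ of $az_1+N+\delta_\theta$. That variable has margin $\tau$ and is bounded in absolute value by $|az_1+N|+\tau$.

The lemma therefore applies for small $\epsilon$, with an $\eta>0$ that does not depend on $T$. For large $T$ the computed assignment differs from the ideal one in at most $\eta m$ places, by Remark 3.1. □

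## 6 Many Points and the Final Algorithm

**Proposition 6.1 (Unbounded ratio)** *If $\alpha=m/n\to\infty$, a spectral estimate followed by a bounded number of linear programs gives a separation w.h.p., in either topology.*

**Proof.** We first describe a refinement step. Take $\beta n$ points, with $\beta\to\infty$. Score each point by $(\hat u^1\cdot x,\hat u^2\cdot x)$, where the estimates are independent of that point and have error at most $\epsilon=\beta^{-4/5}$.

Apply (2) with $t_j=u^j\cdot x$. Then $\Delta$ is at most $C\epsilon$ times the sum of $|t_1|+|t_2|$ and the absolute values of two standard Gaussians independent of $(t_1,t_2)$. It follows that

$$EH_\tau(\sigma^j,Xu^j)^2\le C(\tau^3+\epsilon^4).$$

For $\tau=1/(\beta\log^2\beta)$ this is $o(\kappa^2\tau^2)$. By Markov's inequality and Proposition 2.1, the assignment is feasible w.h.p.

Two-plane classifiers have VC dimension $O(n)$. So the resulting separation has prediction error $O(\beta^{-1}\log\beta)$ w.h.p. [7]. Its unit normals have error of the same order, up to a swap or a common change of sign. To see this, work in the span of the four normals. By compactness, a vanishing prediction error forces the normals to converge up to those symmetries. On a bounded region that crosses one labeling plane and stays away from the other, the disagreement probability is then at least a constant times the angular error.

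To start, put $\tilde y=y$ for the exclusive-or and $\tilde y=4\cdot1_{\mathcal A}-1$ for the wedge. With $\varrho=u^1\cdot u^2$, polar coordinates give, in both cases,

$$E\tilde y=\tfrac2\pi\arcsin\varrho,\qquad E[\tilde y\,xx^T]=(E\tilde y)I+\tfrac2\pi\sqrt{1-\varrho^2}\,\big(u^s(u^s)^T-u^d(u^d)^T\big).$$

Sample averages over a constant fraction of the data have error $O(\alpha^{-1/2})$, in operator norm for the matrix. They give $\varrho$, $\pm u^s$ and $\pm u^d$, and hence $u^1,u^2$, to that accuracy.

Now refine on fresh batches with $\beta=\alpha^{0.6},\alpha^{0.7},\alpha^{0.85}$. The errors become at most $\alpha^{-0.59},\alpha^{-0.69},\alpha^{-0.84}$, and each is small enough for the next step. Carry this out separately in each half of the data. Finally, score each half with the estimates from the other half, and apply the refinement step to all $m$ points. The boundedly many choices of signs and swaps are all tried. □

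**Proof of Theorem 1.1.** For each finite $\alpha\ge1$, Sections 4 and 5 give a finite list of constants and functions that succeeds w.h.p. whenever $m/n\to\alpha$. Call such a list a *recipe*. By Remark 3.1, we may take its constants rational and its functions piecewise linear with rational data. There are countably many rational recipes. Each runs in time at most a constant, depending on the recipe, times one fixed polynomial $P(m,n)$.

If $m\le n$, the algorithm solves (1) for any assignment. Otherwise it runs the procedure of Proposition 6.1 and the first $n$ recipes, allowing each recipe time $nP(m,n)$. It returns any separation that it can verify.

Suppose the failure probability did not tend to zero uniformly in $m$. Then it would stay bounded away from zero along a sequence with $m/n\to\alpha\in[1,\infty]$. This contradicts Proposition 4.1, 5.1, 5.2 or 6.1. □

**Remark 6.1** Polynomially many bits of the data suffice. By a union bound, w.h.p. every set of $\min\{m,n\}$ rows of $X$ has least singular value at least $2^{-\mathrm{poly}(m,n)}$. Each feasible system (1) then has a solution of norm at most $2^{\mathrm{poly}(m,n)}$. It can therefore be solved from rounded data, with that norm bound imposed.

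## 7 Conclusion

The random bilinear separation problem of [5] can be solved exactly in polynomial time at every sample size, with probability tending to one as the dimension grows. For the exclusive-or this rests on one monotonicity property. For the wedge it rests on two constructions that meet at ten points per dimension. We have not treated labeling planes at other angles or away from the origin. Whether the two-plane problem has a hard range for some such geometry remains open.

## A Inequalities

**Proposition A.1 (Monotonicity for the exclusive-or)** *The function $\psi(r)/r$ is nonincreasing, with limits $4/\pi^2$ at zero and $0$ at infinity.*

**Proof.** Put $h=2\Phi-1$. For independent $a,b\sim N(0,r)$ we have $P(y\mid\omega)=(1+yh(a)h(b))/2$. With $\varrho^2=a^2+b^2$, this gives

$$\frac{\psi(r)}r=\frac{E\,\mathcal I(a,b)}{E[1-e^{-\varrho^2/2}]},\qquad\mathcal I=\frac{h'(a)^2h(b)^2}{1-h(a)^2h(b)^2}.$$

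The two limits follow because $\mathcal I$ is bounded, behaves like $4b^2/\pi^2$ near the origin, and vanishes as $|a|\to\infty$.

The radial densities proportional to $(1-e^{-\varrho^2/2})\varrho\,e^{-\varrho^2/2r}$ have monotone likelihood ratio in $r$. It therefore suffices to show that $\mathcal I/(1-e^{-\varrho^2/2})$ is nonincreasing along rays.

Write $A=h(a)^2$, $B=h(b)^2$, $\epsilon_a=ah'(a)/h(a)$ and $\chi(t)=t/(e^t-1)$. Logarithmic differentiation reduces the claim to

$$\epsilon_b+\frac{AB(\epsilon_a+\epsilon_b)}{1-AB}-a^2\le\chi(\varrho^2/2).\tag{10}$$

Polar coordinates give

$$1-h(a)^2=\frac4\pi\int_0^{\pi/4}e^{-a^2/(2\cos^2\varphi)}\,d\varphi .\tag{11}$$

Since $\chi$ is decreasing, (11) implies $\epsilon_b\le\chi(b^2/2)$. Since $\chi'\ge-1/2$, we get $\epsilon_b\le\chi(\varrho^2/2)+a^2/4$. It remains to bound the middle term of (10) by $3a^2/4$.

By (11), $x=-\log(1-A)$ is concave in $a^2$, with initial slope $2/\pi$. Thus $x\le2a^2/\pi$ and $A\epsilon_a\le(1-A)x$. The same statements hold for $t=-\log(1-B)$. So the middle term is at most

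$$\frac{x(e^t-1)+t(e^x-1)}{e^x+e^t-1}.$$

Integrating Young's inequality $te^{\lambda x}\le e^{t-2}+(1+\lambda x)e^{\lambda x}$ over $0\le\lambda\le1$ gives $t(e^x-1)\le x(e^{t-2}+e^x)$. The fraction is therefore at most $(1+e^{-2})x\le0.73a^2$. □

For the wedge, define $C(v)=0.193\,v^{2/3}+0.081\,v$.

**Proposition A.2 (Cost of an imperfect split)** *Let $0<v\le1/4$, $r=1/v-1$ and $a=0.9v^{-2/3}$. Let $(N,\xi)$ be jointly Gaussian and independent of $Z$, with standard marginals and nonnegative correlation. Assign signs by the score difference $\sqrt r\,d+\xi$. Then*

$$E\big[(\sigma^1(az_1+N))_-^2\big]\le C(v).$$

**Proof.** Given $Z$, the contribution from $\mathcal A$ does not involve $\xi$. The contribution from $\mathcal B$ is the expected product of a decreasing function of $\xi$ and an increasing function of $N$. We may therefore assume that $N$ and $\xi$ are independent.

Given $z_1=-t<0$, a point is assigned to the first plane with probability at most $\Phi(t)$. So $\mathcal A$ and $\{z_1<0\}$ together contribute at most

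$$\int_0^\infty\Big(\frac12+\Phi(t)\Big)\phi(t)\,E(N-at)_+^2\,dt\le\frac{1.084}{3\pi a}.$$

Here we used $(1+0.4t)e^{-t^2/2}\le e^{0.08}<1.084$.

The remaining event is $\mathcal M=\{z_1>0>z_2,\ \sqrt r\,d+\xi<0\}$. It contributes at most $P(\mathcal M)+a^2E[1_{\mathcal M}z_1^2]$. The orthant formula gives $P(\mathcal M)=\arcsin(v)/(4\pi)$. Scaling the variance of $Z$ has the same effect as scaling $r$. Differentiating in that scale, and using the symmetry between $z_1$ and $-z_2$, gives

$$E[1_{\mathcal M}z_1^2]=\frac1{4\pi}\Big(\arcsin v-v\sqrt{\frac{1-v}{1+v}}\Big)\le\frac{v^2}{4\pi}.$$

The last step uses $\arcsin v\le v+v^3/5$ and $(1-v^2)^{-1/2}\ge1+v^2/2$. Adding the three terms proves the bound. □

**Proposition A.3 (Accuracy of the Bayesian iteration)** *Let $\alpha>10$, and let $\operatorname{diag}(v_s,v)$ be the limit of $(I+R_l)^{-1}$ for the wedge. If $v>0$, then $v<1/4$ and $\alpha C(v)<1$.*

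**Proof.** Put $p=P(\mathcal A\mid\omega)$, $q=1-v$ and $\hat\omega=\omega_d/\sqrt q$. Define

$$D(v_s,v)=E[p(1-p)],\qquad K(v_s,v)=E[p(1-p)\hat\omega^2].$$

By (7) and integration by parts,

$$E[(1_{\mathcal A}-p)g_s]=E[s1_{\mathcal A}]=\frac1{2\sqrt\pi},\qquad E[(1_{\mathcal A}-p)\hat\omega g_d]=\sqrt q\,E[(d^2-1)1_{\mathcal A}]=-\frac{\sqrt q}{2\pi}.$$

The Cauchy–Schwarz inequality turns these into lower bounds on the entries of $\Psi$. Passing to the limit in $R_{l+1}=\alpha\Psi(R_l)$ gives

$$\alpha\le4\pi D\,\frac{1-v_s}{v_s}\quad(\text{if } v_s>0),\qquad\alpha\le\frac{4\pi^2K}{v}.\tag{12}$$

When $v_s=v$, $p$ is a product $\Phi(\sqrt r\zeta_1)\Phi(\sqrt r\zeta_2)$ with independent standard normal $\zeta_1,\zeta_2$, and $\hat\omega=(\zeta_1-\zeta_2)/\sqrt2$. Put $\vartheta=\arccos(1-v)$ and $t=\tan(\vartheta/2)=\sqrt{v/(2-v)}$. Then

$$E\Phi(\sqrt r\zeta)^2=\frac{\pi-\vartheta}{2\pi},\qquad E[\zeta^2\Phi(\sqrt r\zeta)^2]=\frac{\pi-\vartheta}{2\pi}+\frac{qt}\pi .$$

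The mixed terms in $\hat\omega^2$ cancel, and we obtain

$$4\pi^2D(v,v)=\vartheta(2\pi-\vartheta),\qquad F(v):=4\pi^2K(v,v)=2(\pi-\vartheta)(\vartheta-\sin\vartheta+t)+\vartheta^2 .$$

Let $\bar v=\max\{v,v_s\}$ and $x=\sqrt{\bar v}$, and evaluate $\vartheta$ and $t$ at $\bar v$ from now on. We show that

$$x<\tfrac12,\qquad\alpha\le(5.66-1.2x)/x.\tag{13}$$

*Case $v_s>v/2$.* Here $v_s\ge\bar v/2$, and $D$ is nondecreasing in both arguments. The first bound in (12), with $\vartheta\le2t$, gives

$$\alpha\le2\sqrt{2-\bar v}\,(2-\vartheta/\pi)/x .$$

This is below $9.4$ when $x\ge1/2$, so $x<1/2$. Since $\vartheta\ge\sqrt2x$, it also gives the second part of (13).

*Case $v_s\le v/2$.* Expand $1_{\mathcal A}$ in Hermite polynomials of $s$. This shows that $E[p^2\hat\omega^2]$ is a power series in $1-v_s$ with nonnegative coefficients. Its linear coefficient is

$$E\big[\hat\omega^2E(\phi(d)\mid\omega_d)^2\big]=\frac{\sqrt{1+v}}{2\pi(3-v)^{3/2}}\ge\frac1{6\sqrt3\,\pi}.$$

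Also $E[p\hat\omega^2]$ does not depend on $v_s$. Hence $K(v_s,v)\le K(v,v)-v/(12\sqrt3\,\pi)$, and (12) gives

$$\alpha\le F(v)/v-0.6 .$$

On $[1/4,1]$ we have $v\le\sin\vartheta$, $(1+\cos\vartheta)^{-1}\le\sin\vartheta$ and $\vartheta>0.72$. Therefore

$$F'(v)=\frac{2(\pi-\vartheta)\big(v+(1+\cos\vartheta)^{-1}\big)+2t\cos\vartheta}{\sin\vartheta}\le4(\pi-0.72)+\frac67<10.6 .$$

Since $F(1/4)=2.647\ldots<10.6/4$, the range $v\ge1/4$ would give $\alpha<10$. So $x<1/2$.

For $x\le1/2$ we have $\sqrt2x\le\vartheta\le1.446x$, $t\le0.756x$ and $\vartheta-\sin\vartheta\le0.126x$. These give $F\le5.542x-0.4x^2$. Hence $\alpha\le(5.542-x)/x$, which implies (13).

Finally, (13) gives

$$\alpha C(v)\le(5.66-1.2x)(0.193x^{1/3}+0.081x).$$

The right side increases on $(0,1/2]$ and is below $0.99$ at $x=1/2$. □
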